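# Minimax PAC-Bayes Oracle Inequalities for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes guarantees for off-policy learning (OPL) depend on a variance proxy that is linear in the policy. Aouali et al. (2023) asked whether the true second moment of the importance weights can replace it. We determine how much any learner can gain from the true second moment, for arbitrary priors and posteriors. With $n$ samples, $K$ uniformly logged actions, KL radius $\kappa\ge1$ and second moment at most $V$, the minimax regret is, up to universal constants,

$$\min\Big\{1,\ \frac{\kappa}{L}\log\Big(1+\sqrt{KL/n}\Big)\Big\},\qquad L=\kappa+\log\frac KV .$$

The lower bound rules out the rate $\sqrt{\kappa V/n}$. The upper bound improves the best known rate $\sqrt{\kappa K/n}$, and follows from an oracle inequality with no variance term. At fixed accuracy and KL radius, the sample complexity can be polynomially smaller than $K$, although uniform two-sided generalization bounds need $\Omega(K)$ samples. In this regime we compute the limiting minimax regret exactly. It is a staircase that drops at $n=K^{1-1/m}V^{1/m}$, $m=1,2,\dots$

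## 1 Introduction

In an off-policy contextual bandit, a learner receives a log of contexts, actions and costs, and must return a good policy without further interaction. The PAC-Bayes approach (London & Sandler, 2019; Sakhi et al., 2023; Aouali et al., 2023) represents a policy as a distribution over deterministic rules. Its guarantees involve two quantities: a KL divergence to a prior, and a variance term that measures the mismatch with the logging policy.

This variance term contains $\pi$ where the second moment of the importance weights contains $\pi^2$. The two can differ by a factor as large as the number of actions, even under uniform logging. Aouali et al. (2023, Section 5.3) pointed out the discrepancy and left its removal open. It persists in the sharper oracle inequalities of Gabbianelli et al. (2024) and Sakhi et al. (2024). We show that these inequalities can be improved, and we find the best possible improvement.

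Section 2 defines the minimax problem. Section 3 shows that uniform two-sided bounds cannot deliver an improvement. Section 4 states our results: an oracle inequality for any logging policy, the minimax rate, and the exact staircase. Section 5 interprets them and outlines the proofs. Earlier work is reviewed in Appendix A, and complete proofs are in Appendices B and C.

## 2 Background

The data $\mathcal D_n=(x_i,a_i,c_i)_{i\in[n]}$ are i.i.d. Here $x_i\sim\nu$, the action $a_i\in[K]$ is drawn from a known positive logging policy $\pi_0(\cdot|x_i)$, and $c_i\in[-1,0]$ is a stochastic cost. We write $r_i=-c_i$ for the reward, $R(\pi)$ for the expected cost of a policy $\pi$, and $v(\pi)=-R(\pi)$ for its value.

Let $\mathcal H$ be a space of maps $h:\mathcal X\to[K]$, with $(h,x)\mapsto h(x)$ measurable. A distribution $Q$ on $\mathcal H$ induces the policy $\pi_Q(a|x)=Q\{h:h(x)=a\}$. A prior $P$ is fixed in advance, and we call it *centered* if $\pi_P=\pi_0$. The true second moment and its linear proxy are

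$$S(\pi)=\mathbb E_{x\sim\nu}\sum_a\frac{\pi(a|x)^2}{\pi_0(a|x)}\ge1,\qquad \bar S(\pi)=\mathbb E_{x\sim\nu}\sum_a\frac{\pi(a|x)}{\pi_0(a|x)} .$$

Throughout, $\lesssim$ and $\asymp$ hide universal constants. The best available oracle inequalities for general priors (Gabbianelli et al., 2024; Sakhi et al., 2024) have the form

$$R(\hat\pi_n)-R(\pi_Q)\lesssim\frac{\mathrm{KL}(Q\|P)+\log(2/\delta)}{n\lambda}+\lambda\,\bar S(\pi_Q),\tag{1}$$

with probability at least $1-\delta$, up to a smoothing and reward weighting of $\bar S$.

Uniform logging is the case in which Aouali et al. (2023) study sample complexity. There $\bar S(\pi)=K$ for every policy, whereas $S(\pi)$ ranges over $[1,K]$. If $\mathrm{KL}(Q\|P)\le\kappa$, then (1) gives the rate $\sqrt{\kappa K/n}$. Replacing $\bar S$ by a bound $V$ on $S$ would give $\sqrt{\kappa V/n}$.

To decide what is achievable, let $\pi_0$ be uniform and define

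$$\mathcal E(n,K,\kappa,V)=\sup_{\mathcal X,\mathcal H,P}\ \inf_{\hat\pi_n}\ \sup_{\nu,\ \text{costs},\ Q}\ \mathbb E\,R(\hat\pi_n)-R(\pi_Q).$$

The learner may output any policy. The last supremum is subject to

$$\mathrm{KL}(Q\|P)\le\kappa,\qquad \min\{S(\pi_Q),S(\pi_P)\}\le V.\tag{2}$$

The minimum in (2) covers two situations. One is an arbitrary prior with a comparator of small second moment. The other is a centered prior with any comparator in the KL ball, for which $V=1$.

## 3 The Limit of Two-Sided Bounds

Aouali et al. (2023) obtain their oracle inequality from a bound on $|R(\pi_Q)-\hat R_n(\pi_Q)|$ that holds simultaneously for all $Q$. An elementary Assouad argument shows that such a bound cannot benefit from a small second moment in general.

**Proposition 3.1.** *Let $n\ge1$, $K\ge2$, $\kappa\ge1$, and let $\pi_0$ be uniform. There are a centered prior $P$ and a finite family $\mathcal Q$ of posteriors, with $\mathrm{KL}(Q\|P)\le\kappa$ and $\pi_Q\le2\pi_0$, such that every estimator $\hat R_n$ satisfies, in some environment,*

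$$\Pr\Big(\max_{Q\in\mathcal Q}|R(\pi_Q)-\hat R_n(\pi_Q)|\ge\tfrac1{120}\min\big\{1,\sqrt{\kappa K/n}\big\}\Big)\ge\tfrac17 .$$

In particular, Theorem 4.1 of Aouali et al. (2023) becomes false if $\pi_Q$ is replaced by $\pi_Q^2$ in its variance term. Indeed, take $\alpha=1$, $\kappa=1$, $\lambda=n^{-1/2}$, $\delta=0.1$ and $n=K\to\infty$. The modified bound then tends to zero on $\mathcal Q$.

Learning can nevertheless be easier than uniform evaluation. Suppose there is a single context, and that half of the actions have Bernoulli rewards of mean $3/4$ and the others of mean $1/4$. If $K^{1-1/m}\ll n\ll K$, most actions are never logged. Yet many are logged $m$ times with $m$ successes, and such an action is good with odds $3^m:1$. Di et al. (2026) quantified this effect for non-contextual Gaussian bandits.

In a contextual problem, no context need appear twice, and hypotheses may overlap arbitrarily. We show that a second moment condition alone preserves the effect.

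## 4 Minimax Analysis for Off-Policy Learning

### 4.1 An Oracle Inequality without a Variance Term

In this subsection $\pi_0$ is arbitrary. For $\tau\in(0,1]$ and $\lambda>0$, define

$$y_i(h)=\frac{r_i\,\mathbb I\{h(x_i)=a_i\}}{\max(\pi_0(a_i|x_i),\tau)},\qquad \hat Q(dh)\propto\prod_{i=1}^n\big(1+\lambda y_i(h)\big)\,P(dh).\tag{3}$$

Apart from the clipping at $\tau$, this is the minimizer over all posteriors of the logarithmic smoothing objective of Sakhi et al. (2024). Our contribution is its analysis at larger values of $\lambda$ than (1) can exploit. The clipping bias is

$$B_\tau(\pi)=\mathbb E_{x\sim\nu}\sum_a\pi(a|x)\big(1-\pi_0(a|x)/\tau\big)_+ .$$

**Theorem 4.1.** *Fix a prior $P$, a comparator $Q$ and $\delta\in(0,1)$. If*

$$\big(1+\lambda/\tau\big)^{13n\lambda}\ \tau\,\min\{S(\pi_Q),S(\pi_P)\}\le1,\tag{4}$$

*then with probability at least $1-\delta$,*

$$R(\pi_{\hat Q})\le R(\pi_Q)+B_\tau(\pi_Q)+\frac{2\,\mathrm{KL}(Q\|P)+4\log(110/\delta)}{n\lambda}.$$

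*Without (4), the same holds with $2\log(1+\lambda/\tau)$ added to the right-hand side.*

The added term plays the role of the variance term in (1). Below the threshold (4) it is absent, and the true second moment only determines where the threshold lies. For a centered prior, (4) involves only $n$, $\lambda$ and $\tau$, so it can be checked before seeing any data.

### 4.2 Main Result

Under uniform logging, no learner improves on Theorem 4.1 by more than a constant factor in the worst case.

**Theorem 4.2.** *Let $n\ge1$, $K\ge2$, $\kappa\ge1$, $V\in[1,K]$ and $L=\kappa+\log(K/V)$. Then*

$$\mathcal E(n,K,\kappa,V)\asymp\min\Big\{1,\ \frac\kappa L\log\Big(1+\sqrt{\frac{KL}n}\Big)\Big\}.$$

*The upper bound is attained by (3). The lower bound holds even if $\nu$ is known, $S(\pi_P)\le V$ and $S(\pi_Q)\le2V$.*

By the last statement, the rate is the same if only the prior is constrained. For $V\ge2$, it is also the same if only the comparator is constrained, as one sees by applying the lower bound with $V/2$.

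### 4.3 Exact Regret with Fewer Samples than Actions

For an integer $m\ge0$, define

$$\varepsilon_m(\kappa)=\sup\Big\{\int t\,dq-\frac{\int t^{m+1}dp}{\int t^m\,dp}\ :\ \mathrm{KL}(q\|p)\le\kappa\Big\},$$

where $p\ne\delta_0$ and $q$ range over distributions on $[0,1]$. Let $n_0=0$ and $n_m=K^{1-1/m}V^{1/m}$ for $m\ge1$.

**Theorem 4.3.** *Fix $\kappa>0$ and $m\ge0$. Let $(n,K,V)$ vary with $V\ge1$, $K/V\to\infty$, $n_m/n\to0$ and $n/n_{m+1}\to0$. Then*

$$\mathcal E(n,K,\kappa,V)\to\varepsilon_m(\kappa).$$

*Moreover, $\varepsilon_0(\kappa)>\varepsilon_1(\kappa)>\dots>0$, and $\varepsilon_m(\kappa)\asymp\min\{1,\kappa/m\}$ for $\kappa,m\ge1$.*

For example, with a centered prior, $K^{0.51}$ and $K^{0.66}$ samples give the same limiting regret, while $K^{0.67}$ samples give a strictly smaller one.

Both second moments appear in this picture. The first drop occurs at $n_1=V$, the true second moment. The later drops accumulate at $K$, the linear proxy.

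## 5 Discussion

### 5.1 Interpretation and Comparison to Related Work

Let $\epsilon$ be smaller than a universal constant. By Theorem 4.2, the number of samples needed for regret $\epsilon$ is, up to rounding,

$$\frac{KL}{\big(e^{\Theta(\epsilon L/\kappa)}-1\big)^2}.$$

Inequality (1) gives $\kappa K/\epsilon^2$ in every regime. The optimal values are as follows.

| Regime | Optimal sample complexity |
|---|---|
| $\log(K/V)\le\kappa$ | $\asymp\kappa K/\epsilon^2$ |
| $\kappa\le\log(K/V)\le\kappa/\epsilon$ | $\asymp\kappa^2K/\big(\epsilon^2\log(K/V)\big)$ |
| $\kappa,\epsilon$ fixed and $K/V\to\infty$ | $K\,(V/K)^{\Theta(\epsilon/\kappa)}$ |

The first row is the relevant one for models with a large KL term. Once $\kappa\ge\log K$, every learner pays the full factor $K$. This holds even when the prior is centered and the comparator's second moment is at most $2$.

The other rows improve on (1). In the last row, consistent uniform evaluation is impossible by Proposition 3.1.

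The closest result is Proposition 5.4 of Di et al. (2026). For a non-contextual bandit with Gaussian noise, uniform logging and at least $A$ optimal arms, they find the minimax rate at every sample size. When $A\le K/2$ and $n\ge K\log K$, it is $\log(K/A)\sqrt{K/(n\log K)}$. This agrees with our formula for $V=1$ and $\kappa=\log(K/A)$. Our results go further in three ways.

1. Our upper bound holds for every contextual hypothesis space, prior and KL ball. Theorem 4.1 also allows any logging policy.
2. In their model, the uniform distribution on $A$ optimal arms has second moment $e^\kappa$, so the two parameters are tied. Our lower bound separates them, which the question of Aouali et al. (2023) requires.
3. We obtain exact limits. The plateaus do not appear under Gaussian noise, where their rate tends to zero at every polynomial sample size for fixed $K/A$.

### 5.2 Technical Challenges

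The usual analysis of a Gibbs posterior lower bounds its normalizing constant by Jensen's inequality under $Q$. This charges the variance of each hypothesis separately, and so produces $\bar S$. We instead show that an average of the products in (3) concentrates. The covariances that arise average to at most $S$.

Two difficulties remain. The products have heavy tails when $\lambda\gg\tau$, and a KL constraint does not bound the density of $Q$. We handle the first by truncation and the second by restricting to a level set.

In the lower bound, the comparator must spread over many actions. The learner needs only one good action, and can choose a different one in each context. We must therefore control the largest posterior probability of being good over all actions, without losing a factor $\log K$.

### 5.3 Sketch of Proof for Theorem 4.2

For the upper bound, take $\tau=1/K$ and choose $\lambda$ so that $n\lambda\log(1+K\lambda)=L/26$. Then either (4) holds, or the variance term is dominated by $\kappa/(n\lambda)$.

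For the lower bound, we use about $K/V$ actions and about $e^{2\kappa}$ layers of hypotheses. A context shifts each layer by an independent uniform amount, so each action is recommended by exactly one hypothesis per layer. We plant a sparse random set of hypotheses and slightly raise the reward of the actions they recommend.

The planted set is large enough to support a comparator with small second moment. A likelihood ratio bound shows that few hypotheses stand out in the posterior. A fresh context then scatters those few independently over the actions, so no action accumulates much posterior mass.

## 6 Conclusion

We determined the best PAC-Bayes oracle inequality in terms of the KL radius and the true second moment under uniform logging. The second moment enters the rate only through $\log(K/V)$. This gives no gain for large KL radii, and a polynomial saving in samples for small ones.

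Our lower bounds use Bernoulli costs and worst-case priors, so they leave room for better guarantees in particular policy families. Our upper bounds concern exact posteriors, and we make no claim about the cost of sampling from them. Constants have not been optimized.

## Organization of the Supplementary Material

Appendix A reviews earlier work and the origin of our techniques. Appendix B proves Proposition 3.1. Appendix C proves Theorems 4.1–4.3.

## A Related Work

**Off-policy learning.** London & Sandler (2019) and Sakhi et al. (2023) derived PAC-Bayes bounds for clipped estimators. Aouali et al. (2023) gave two-sided bounds and an oracle inequality, which Gabbianelli et al. (2024) and Sakhi et al. (2024) sharpened to (1).

Squared probabilities do appear in two earlier settings. Sakhi et al. (2024) obtain them for selection among finitely many policies. Aouali et al. (2024) obtain the posterior average of the second moments of the base policies, which equals $\bar S$ for deterministic hypotheses.

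Minimax lower bounds in terms of overlap and Natarajan dimension are due to Jin et al. (2022). They concern deterministic comparators, for which $S=\bar S$. The benefit of having many good arms was studied by Zhao et al. (2023) under adaptive sampling, and by Ji et al. (2026) and Di et al. (2026) offline.

**Techniques.** Comparing a partition function with its mean through a second moment is the classical high-temperature argument for disordered systems (Derrida, 1981; Bolthausen, 1989). Our planted instance is inspired by the all-or-nothing phenomenon in group testing (Truong et al., 2020). The exponents $1-1/m$ are the thresholds for $m$-fold collisions, familiar from distribution testing (Raskhodnikova et al., 2009). Multiplying independent estimates to target a power of an expected utility, as in Appendix C.4, is a device from simulation-based design (Müller et al., 2004).

## B Proof of Proposition 3.1

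Take $D=\lfloor\kappa\rfloor\ge\kappa/2$ equiprobable contexts, $\mathcal H=[K]^D$ and $P$ uniform. In each context, split the actions into pairs, leaving one action out if $K$ is odd. There are $I=D\lfloor K/2\rfloor\ge DK/3$ pairs in total.

A vector $\sigma\in\{\pm1\}^I$ selects one action from each pair. In environment $\sigma$, rewards are Bernoulli, with mean $(1+\epsilon)/2$ for selected actions, $(1-\epsilon)/2$ for their partners, and $1/2$ for a leftover action. Set $\epsilon=\min\{1/2,\sqrt{DK/(12n)}\}$.

Let $\pi_\sigma$ give these three kinds of action probabilities $2/K$, $0$ and $1/K$. The product measure $Q_\sigma$ that induces $\pi_\sigma$ has $\mathrm{KL}(Q_\sigma\|P)\le D\log2\le\kappa$.

Let $\hat\sigma$ minimize $\hat R_n(\pi_{\sigma'})$ over $\sigma'$, and let $d_H$ be its Hamming distance to $\sigma$. Then

$$2\max_{\sigma'}|R(\pi_{\sigma'})-\hat R_n(\pi_{\sigma'})|\ \ge\ R(\pi_{\hat\sigma})-R(\pi_\sigma)=\frac{2\epsilon\,d_H}{DK}\ \ge\ \frac{2\epsilon}3\cdot\frac{d_H}I .$$

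If two vectors differ in one coordinate, the KL divergence between their data laws is

$$\frac{2n}{DK}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6n\epsilon^2}{DK}\le\frac12 .$$

Draw $\sigma$ uniformly. By Pinsker's inequality, each coordinate of $\hat\sigma$ is wrong with probability at least $1/4$. Hence $\mathbb E\,d_H/I\ge1/4$, which implies $\Pr(d_H/I\ge1/8)\ge1/7$. On this event the maximal error is at least $\epsilon/24\ge\frac1{120}\min\{1,\sqrt{\kappa K/n}\}$. ∎

## C Proofs for Off-Policy Learning

### C.1 Proof of Theorem 4.1

Set

$$\beta=n\lambda,\qquad u=\lambda/\tau,\qquad s=\beta\log(1+u).$$

Let $y(h)$ be a copy of $y_1(h)$, and let $v_\tau(h)=\mathbb E\,y(h)$. Then $0\le\lambda y(h)\le u$ and $v(h)-B_\tau(h)\le v_\tau(h)\le v(h)\le1$. Define

$$W(h)=\prod_i(1+\lambda y_i(h)),\qquad g(h)=n\log(1+\lambda v_\tau(h)),\qquad w(h)=e^{-g(h)}W(h).$$

Thus $\mathbb E\,w(h)=1$ and $w\le W$. If $\beta\ge1$, Bernoulli's inequality gives $e^s=(1+u)^\beta\ge\beta u$, so

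$$n\lambda^2=\tau\beta u\le\tau e^s.\tag{5}$$

**Lemma C.1.** *Let $G$ be a fixed distribution on $\mathcal H$, and let $X=\int w\,dG$.*

*(a) For every $t>0$, $\Pr(\log X<-s-t)\le e^{-t}$.*

*(b) If $\beta\ge1$, then $\Pr(X<1/2)\le8e^{-\min(s,\beta)}+4\tau S(\pi_G)\,e^{6s}$.*

*Proof.* (a) For $z\in[0,u]$, we have $1/(1+z)\le1-z/(1+u)$. Hence

$$\mathbb E\frac1{w(h)}\le\Big[(1+\lambda v_\tau)\Big(1-\frac{\lambda v_\tau}{1+u}\Big)\Big]^n\le\exp\frac{\beta u}{1+u}\le e^s .$$

Jensen's inequality gives $\mathbb E[1/X]\le e^s$, and Markov's inequality concludes.

(b) Let $k(h,h')=\mathbb E[y(h)y(h')]\ge0$. Expanding one factor of the product gives

$$\mathbb E[w(h)w(h')]\le\big(1+\lambda^2k(h,h')\big)^n\le e^{n\lambda^2k(h,h')}.\tag{6}$$

We first show that

$$\mathbb E\big[w\,\mathbb I\{w>e^{5s}\}\big]\le e^{-\min(s,\beta)}.\tag{7}$$

If $u\le e-1$, then $u\le2\log(1+u)$. By (6), $\mathbb E\,w^2\le e^{\beta u}\le e^{2s}$, so the left side of (7) is at most $e^{-3s}$.

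If $u>e-1$, put $\theta=1/\log(1+u)$. By convexity, for $z\in[0,u]$,

$$(1+z)^{1+\theta}\le1+z\,\frac{e(1+u)-1}u\le1+4z.$$

The left side of (7) is then at most $e^{-5\theta s}\,\mathbb E\,W^{1+\theta}\le e^{-5\beta}e^{4\beta}$. This proves (7).

Now let $\tilde w=w\,\mathbb I\{w\le e^{5s}\}$ and $\tilde X=\int\tilde w\,dG\le X$. By (6) and the truncation,

$$\mathbb E[\tilde w(h)\tilde w(h')]\le\min\big\{e^{n\lambda^2k(h,h')},e^{5s}\big\}\le1+e^{5s}n\lambda^2k(h,h').$$

Also $\iint k\,dG\,dG=\mathbb E\big[(\int y\,dG)^2\big]\le S(\pi_G)$. Together with (5) and (7), this gives

$$\mathbb E(1-\tilde X)^2\le2e^{-\min(s,\beta)}+\tau S(\pi_G)\,e^{6s}.$$

Markov's inequality proves (b). ∎

We now prove the theorem. Write $\mathrm{KL}=\mathrm{KL}(Q\|P)$, which we may assume finite, and let $t=\log(110/\delta)>4.5$. We may also assume $\beta>t$, since otherwise the claimed bound on the regret exceeds $1$.

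**Step 1: reduction to the normalizing constant.** Let $Z=\int W\,dP$. Since $\int e^{-g}d\hat Q=Z^{-1}\int w\,dP$, Jensen's inequality gives

$$\int g\,d\hat Q\ge\log Z-\log\int w\,dP .$$

By Markov's inequality, $\int w\,dP\le e^t$ with probability at least $1-e^{-t}$. Moreover $\beta v_\tau-n\lambda^2/2\le g\le\beta v_\tau$. So, on this event,

$$\beta\big[R(\pi_{\hat Q})-R(\pi_Q)-B_\tau(\pi_Q)\big]\le\int g\,dQ-\log Z+t+\frac{n\lambda^2}2.\tag{8}$$

**Step 2: a level set.** Let $G\in\{P,Q\}$ attain $\min\{S(\pi_P),S(\pi_Q)\}$. Put

$$f=g-\log\frac{dG}{dP},\qquad g_0=\int g\,dQ-2\,\mathrm{KL}.$$

Then $\int e^{(f-g_0)/2}dG\ge1$. For $G=Q$ this follows from Jensen's inequality. For $G=P$ it is the Donsker–Varadhan inequality $\log\int e^{g/2}dP\ge\frac12\int g\,dQ-\mathrm{KL}$.

For integers $j\ge0$, let $A_j=\{j-2<f-g_0\le j-1\}$. Some $j$ satisfies $G(A_j)\ge e^{-3j/4}/5$. Otherwise the last integral would be at most

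$$e^{-1}+\frac{e^{-1/2}}5\sum_{j\ge0}e^{-j/4}<0.92 .$$

Fix such a $j$, which does not depend on the data. Let $G'=G(\cdot|A_j)$ and $X=\int w\,dG'$. We have $\pi_{G'}\le5e^{3j/4}\pi_G$ and $Z\ge\int_{A_j}w\,e^f\,dG$. Therefore

$$S(\pi_{G'})\le25e^{3j/2}S(\pi_G),\qquad \log Z\ge g_0-4+\frac j4+\log X.\tag{9}$$

**Step 3: conclusion.** Assume (4), which reads $\tau S(\pi_G)\le e^{-13s}$. We claim that

$$\Pr\big(j/4+\log X<-2t\big)\le108e^{-t}.$$

If $s\le t+j/4$, this follows from Lemma C.1(a). Otherwise $t<s$ and $j<4s$, so Lemma C.1(b) and (9) give

$$\Pr(X<1/2)\le8e^{-t}+100\,e^{6s}e^{6s}e^{-13s}\le108e^{-t}.$$

This proves the claim. Also $n\lambda^2\le1$, by (4), (5) and $S\ge1$. Hence, with probability at least $1-109e^{-t}\ge1-\delta$, the right side of (8) is at most $2\,\mathrm{KL}+3t+4.5\le2\,\mathrm{KL}+4t$.

Without (4), use Lemma C.1(a) alone. With probability at least $1-2e^{-t}$, the right side of (8) is at most $2\,\mathrm{KL}+4t+s+n\lambda^2/2$. If $\lambda\le1$, then $n\lambda^2/2\le s$, and the statement follows. If $\lambda>1$, it is trivial because $2\log(1+\lambda/\tau)>1$. ∎

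### C.2 Upper Bound in Theorem 4.2

Take $\tau=1/K$, so that $B_\tau=0$, and choose $\lambda$ such that $s=L/26$.

If $\log(K/V)\ge\kappa$, then $13s\le\log(K/V)$, so (4) holds. Otherwise $s\le\kappa/13$, and the additional term in Theorem 4.1 is $2s/\beta\le\kappa/\beta$. In both cases, integrating the tail bound gives

$$\mathbb E\,R(\pi_{\hat Q})-R(\pi_Q)\lesssim\frac\kappa\beta=\frac{26\kappa}L\log(1+u).$$

Let $z=Ks/n=u\log(1+u)$. Since $z\ge u^2/(1+u)$, we have $u\le z+\sqrt z$. Therefore

$$\log(1+u)\le2\log(1+\sqrt z)\le2\log\big(1+\sqrt{KL/n}\big).$$

The regret is also at most $1$. ∎

### C.3 Lower Bound in Theorem 4.2

Let $\gamma=1/100$ and $K_0=8/\gamma^2<e^{12}$. We first treat $K\ge K_0$.

**Construction.** Set

$$J=\max\{K_0,\lceil K/V\rceil\}\le K,\qquad D=\lceil e^{2\kappa}\rceil,\qquad\rho=\gamma^2/D .$$

Note that $J\le K_0e^L\le e^{13L}$.

Identify $J$ of the actions with $\mathbb Z_J$, and let the context be uniform on $\mathbb Z_J^D$. Hypotheses are pairs $h=(d,b)\in[D]\times\mathbb Z_J$, acting by $h(x)=x_d+b$. Let $P$ be uniform. Then $\pi_P$ is uniform on $\mathbb Z_J$, so $S(\pi_P)=K/J\le V$.

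Draw a set $T\subset\mathcal H$ by including each hypothesis independently with probability $\rho$. Let $T(x)=\{h(x):h\in T\}$. Rewards are Bernoulli, with mean $(1+\epsilon)/2$ if $a\in T(x)$ and $1/2$ otherwise. Here

$$\epsilon=\min\Big\{\frac12,\frac{\kappa\omega}{15L}\Big\},\qquad\text{where }\omega>0\text{ solves }\ \frac nK(\cosh\omega-1)=L .$$

Solving for $e^\omega$ shows that $\omega\ge\log(1+\sqrt{KL/n})$. It therefore suffices to prove a regret of order $\epsilon$ on average over $T$. Write

$$v(\pi)=\frac12+\frac\epsilon2F_T(\pi),\qquad F_T(\pi)=\mathbb E_x\,\pi(T(x)|x).$$

**The comparator.** Since $\mathbb E|T|=\gamma^2J\ge8$, Chebyshev's inequality gives $|T|\ge\gamma^2J/2$ with probability at least $1/2$. On this event, set

$$Q_T=\Big(1-\frac\gamma2\Big)P+\frac\gamma2\,\mathrm{Unif}(T).$$

Otherwise set $Q_T=P$, which meets all the constraints. On the event, convexity gives

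$$\mathrm{KL}(Q_T\|P)\le\frac\gamma2\log\frac{2D}{\gamma^2}\le\frac{2\kappa+11}{200}\le\kappa .$$

Two distinct hypotheses agree with probability at most $1/J$. Hence $\mathbb E_x\sum_a\pi_{\mathrm{Unif}(T)}(a|x)^2\le1/|T|+1/J$. Expanding the square around $\pi_P$ gives

$$S(\pi_{Q_T})\le K\Big(\frac1J+\frac{\gamma^2}{4|T|}\Big)\le2V .$$

Finally, $F_T(\pi_{Q_T})\ge\gamma/2$ on the event, so

$$\mathbb E\,F_T(\pi_{Q_T})\ge\gamma/4=25\gamma^2.\tag{10}$$

**Likelihood ratios.** Let $T_{-h}=T\setminus\{h\}$. The likelihood ratio of the data under $T_{-h}\cup\{h\}$ against $T_{-h}$ is

$$\Lambda_h=\prod_{i:\ a_i=h(x_i),\ a_i\notin T_{-h}(x_i)}\big(1+\epsilon(2r_i-1)\big).$$

By Bayes' rule,

$$p_h:=\Pr(h\in T\mid\mathcal D_n,T_{-h})=\frac{\rho\Lambda_h}{1-\rho+\rho\Lambda_h}\le\rho\max(1,\Lambda_h).$$

Let $\psi(t)=\max_h\Pr(\Lambda_h>e^t\mid h\in T)$. Because $\Lambda_h$ is a function of $(\mathcal D_n,T_{-h})$,

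$$\mathbb E\big[p_h\,\mathbb I\{\Lambda_h>e^t\}\big]\le\rho\,\psi(t).\tag{11}$$

Condition on a set $T$ that contains $h$. Each sample enters $\Lambda_h$ independently, with probability at most $1/K$. If it enters, then for $q\ge1$ the $(q-1)$-th moment of its factor is

$$\tfrac12\big[(1+\epsilon)^q+(1-\epsilon)^q\big]\le\cosh(q\epsilon).$$

Markov's inequality therefore gives

$$\psi(t)\le\exp\Big(-(q-1)t+\frac nK\big(\cosh(q\epsilon)-1\big)\Big).$$

First take $t=\kappa$ and $q=15L/\kappa$, so that $q\epsilon\le\omega$. Next take $t=1$ and $q=15L/\kappa^2$, and use $\cosh(\omega/\kappa)-1\le(\cosh\omega-1)/\kappa^2$. We obtain

$$\psi(\kappa)\le e^{-13L}\le\frac1J,\qquad\psi(1)\le e^{1-14L/\kappa^2}.\tag{12}$$

If the second choice of $q$ is below $1$, the second bound holds trivially.

**The learner.** Let $x$ be a fresh context. For any learner,

$$\mathbb E\,F_T(\hat\pi_n)\le\sum_h\mathbb E\big[\mathbb I\{h\in T\}\,\hat\pi_n(h(x)|x)\big]=\mathbb E\sum_{a\in\mathbb Z_J}\hat\pi_n(a|x)\sum_{d=1}^Dp_{(d,\,a-x_d)} .$$

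We split the hypotheses into three classes.

*(i) $\Lambda_h\le e$.* These contribute at most $De\rho=e\gamma^2$.

*(ii) $\Lambda_h>e^\kappa$.* By (11) and (12), these contribute at most $DJ\rho\,\psi(\kappa)\le\gamma^2$.

*(iii) $e<\Lambda_h\le e^\kappa$.* Here $p_h\le\rho e^\kappa\le\gamma^2e^{-\kappa}$. Define

$$\xi_h=\gamma^{-2}e^\kappa p_h\,\mathbb I\{e<\Lambda_h\le e^\kappa\}\in[0,1],\qquad Y_a=\sum_{d=1}^D\xi_{(d,\,a-x_d)} .$$

Given $(T,\mathcal D_n)$, the summands of $Y_a$ are independent, because the coordinates of $x$ are. Their means sum to $\mu=J^{-1}\sum_h\xi_h$, and $\mathbb E\mu\le e^\kappa\psi(1)$ by (11).

For $\theta>0$, the conditional expectation of $e^{\theta Y_a}$ is at most $\exp(\mu e^\theta)$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality gives

$$\mathbb E\max_aY_a\le\frac{\log J+e^\theta\,\mathbb E\mu}\theta .$$

Take $\theta=1+14L/\kappa^2$. By (12) and $\log J\le13L$, the right side is at most $\kappa^2+e^{\kappa+2}\le(1+e^2)e^\kappa$. This class therefore contributes at most $(1+e^2)\gamma^2$.

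Altogether, $\mathbb E\,F_T(\hat\pi_n)\le(e+2+e^2)\gamma^2\le13\gamma^2$. With (10), the regret averaged over $T$ is at least $6\gamma^2\epsilon$.

**The case $2\le K<K_0$.** The claimed rate never exceeds $\min\{1,\sqrt{\kappa K/n}\}$. So it suffices to prove this lower bound with a constant depending on $K$.

Take $D=\lceil\kappa\rceil$ equiprobable contexts, $\mathcal H=[K]^D$, $P$ uniform and $h_*\sim P$. Rewards are Bernoulli, with mean $(1+\epsilon)/2$ at $a=h_*(x)$ and $1/2$ elsewhere. Set $\epsilon=\min\{1/2,\sqrt{\kappa/(8Kn)}\}$.

The comparator $Q=(1-1/K)P+\delta_{h_*}/K$ satisfies

$$\mathrm{KL}(Q\|P)\le\frac{D\log K}K\le\kappa,\qquad S(\pi_Q)=1+\frac{K-1}{K^2}\le2 .$$

It plays $h_*(x)$ with probability at least $3/(2K)$.

Fix a context $x$. If all rewards at $x$ were fair coins, any learner would play $h_*(x)$ with probability $1/K$, on average over $h_*$. The KL divergence of the actual data law from this modified law is at most $n\epsilon^2/(DK)\le1/(8K^2)$. By Pinsker's inequality, the actual probability is at most $5/(4K)$. The regret is therefore at least $\epsilon/(8K)$. ∎

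### C.4 Proof of Theorem 4.3

Let $M=K/V$. The assumptions give

$$M\to\infty,\qquad M(n/K)^m\to\infty,\qquad M(n/K)^{m+1}\to0 .$$

We use a standard consequence of data processing. If $\mathrm{KL}(Q'\|P')\le\kappa$, then every event $E$ satisfies

$$Q'(E)\log\frac1{P'(E)}\le\kappa+1.\tag{13}$$

**Upper bound.** For $m=0$, output $\pi_P$. The laws $q$ and $p$ of $v(h)$ under $Q$ and $P$ satisfy $\mathrm{KL}(q\|p)\le\kappa$, so the regret is at most $\varepsilon_0(\kappa)$.

Now let $m\ge1$, so that $n\to\infty$. Set

$$n'=\lfloor n/m\rfloor,\qquad\zeta=\frac{(1+K/n')^m}M\to0,\qquad B=\zeta^{-1/2}.$$

Call an action $a$ *heavy* at $x$ if $\pi_P(a|x)>B/M$. Under (2), the comparator plays a heavy action with probability $o(1)$, uniformly over instances:

- If $S(\pi_Q)\le V$, this probability is at most $B^{-1/2}$ by Cauchy–Schwarz, since each context has at most $M/B$ heavy actions.
- If $S(\pi_P)\le V$, then $\pi_P$ plays a heavy action with probability at most $1/B$. Applying (13) to $Q\otimes\nu$ and $P\otimes\nu$ gives the bound $(\kappa+1)/\log B$.

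Define

$$z_i(h)=K\,r_i\,\mathbb I\{h(x_i)=a_i\text{ and }a_i\text{ is not heavy at }x_i\},\qquad\tilde v(h)=\mathbb E\,z_1(h).$$

Then $\tilde v\le v$ and $\int\tilde v\,dQ\ge v(\pi_Q)-o(1)$.

Form $m$ disjoint batches of $n'$ samples, and let $U(h)$ be the product of the $m$ batch means of $z_i(h)$. Then $\mathbb E\,U=\tilde v^m$. The learner outputs $\hat Q(dh)\propto U(h)P(dh)$, or $P$ if the normalizing constant vanishes.

Let $k=k(h,h')=\mathbb E[z_1(h)z_1(h')]\in[0,K]$. Independence of the batches gives $\mathbb E[U(h)U(h')]\le(\tilde v(h)\tilde v(h')+k/n')^m$. By convexity,

$$\mathrm{Cov}\big(U(h),U(h')\big)\le\Big(1+\frac k{n'}\Big)^m-1\le\frac kK\Big(1+\frac K{n'}\Big)^m .$$

Since heavy actions were removed, $\iint k\,dP\,dP\le KB/M$. Thus $\int U\,dP$ and $\int\tilde v\,U\,dP$ both have variance at most $B\zeta=\sqrt\zeta\to0$.

Fix $\eta>0$. If $\int\tilde v\,dQ\le\eta$, the regret is at most $\eta+o(1)$. Otherwise $Q(\tilde v>\eta/2)\ge\eta/2$, and (13) bounds $\int\tilde v^m\,dP$ below by a positive constant depending only on $(\eta,\kappa,m)$. Chebyshev's inequality then gives, uniformly over such instances,

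$$\mathbb E\,v(\pi_{\hat Q})\ge\mathbb E\int\tilde v\,d\hat Q\ge\frac{\int\tilde v^{m+1}dP}{\int\tilde v^m\,dP}-o(1).$$

The laws of $\tilde v$ under $Q$ and $P$ are feasible in the definition of $\varepsilon_m(\kappa)$. So the regret is at most $\varepsilon_m(\kappa)+o(1)$. Letting $\eta\to0$ proves the upper bound.

**Lower bound.** Fix a feasible pair $(p,q)$. We may assume that $\varphi=dq/dp$ is bounded above and away from zero, and that $\mathrm{KL}(q\|p)<\kappa$. To arrange this, condition $q$ on $\{\varphi\le C\}$ for a large $C$, and mix in a small multiple of $p$. This changes $\int t\,dq$ arbitrarily little.

Use a single context, and let $P$ be uniform on $J=\lceil M\rceil$ actions, so that $S(\pi_P)\le V$. These actions have Bernoulli rewards whose means $t_1,\dots,t_J$ are drawn i.i.d. from $p$. All other rewards are zero.

Let $Q(a)\propto\varphi(t_a)$. By the law of large numbers, $\mathrm{KL}(Q\|P)\to\mathrm{KL}(q\|p)$ and $v(\pi_Q)\to\int t\,dq$ in probability. On the vanishing event that the KL constraint fails, replace $Q$ by $P$.

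With probability at least $1-J(n/K)^{m+1}\to1$, none of the $J$ actions is logged more than $m$ times. The posterior law of each $t_a$ is then proportional to $t^i(1-t)^l\,p(dt)$ for some $i+l\le m$.

Reweighting a law by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it. So every posterior mean is at most

$$\frac{\int t^{i+1}dp}{\int t^i\,dp}\le\frac{\int t^{m+1}dp}{\int t^m\,dp}.$$

The expected value of any learner is at most this ratio plus $o(1)$. Taking the supremum over $(p,q)$ proves the lower bound.

**The steps are strict.** Let $p$ be uniform on $\{1-\eta,1\}$. Let $q$ give mass $1/2+c$ to the point $1$, where $c>0$ is small enough that $\mathrm{KL}(q\|p)\le\kappa$. The objective equals $c\eta-O_m(\eta^2)$, so $\varepsilon_m(\kappa)>0$.

The set $\{(p,q):\mathrm{KL}(q\|p)\le\kappa\}$ is weakly compact. Consider a limit point of a maximizing sequence for $\varepsilon_{m+1}(\kappa)$. It has $\int t\,dq>0$ and $q\ll p$, so $p\ne\delta_0$. The objective is continuous at such a point, so the supremum is attained there.

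At this maximizer, the law proportional to $t^m\,p(dt)$ is not a point mass. If it were concentrated at $t_0$, then $p$ and $q$ would be supported on $\{0,t_0\}$, and the objective would be nonpositive. Reweighting this law by $t$ therefore strictly increases its mean. Hence $\varepsilon_m(\kappa)>\varepsilon_{m+1}(\kappa)$.

Finally, let $\kappa,m\ge1$, and take $V=1$ and $n=\lceil K^{1-2/(2m+1)}\rceil$. The rate in Theorem 4.2 tends to $\min\{1,\kappa/(2m+1)\}$ as $K\to\infty$. This gives $\varepsilon_m(\kappa)\asymp\min\{1,\kappa/m\}$. ∎
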